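# Shared Proposals and the Collapse of Unit-Level Draws in Distributed MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article asks how many different values are held at one iteration by $N$ independence Metropolis-Hastings chains that read the same proposals but accept them independently. The $N$ units in the second stage of the distributed algorithm of Bumbaca, Misra, and Rossi (2017) form such a system. For units with a common likelihood we determine the worst case exactly. For any shuffled pool of proposals and at any iteration, two units hold the same draw with probability at least $1/3$. The expected number of distinct draws is at most $h_N\sim(3/\pi^2)\log^2N$, the mean absorption time of the harmonic descent chain. Both bounds are best possible, the second for every $N$.

For units with different likelihoods we study the equilibrium under i.i.d. proposals. We give a general bound that is sharp up to a constant. The expected count is $O(\log N)$ in logit models with bounded covariates and panel length. It has exact order $(\log N)^{(d+1)/2}$ in the $d$-dimensional normal model with the prior as proposal. For i.i.d. units and a fixed proposal density, with finite second moments, the variance of the cross-sectional mean of the draws does not vanish as $N$ grows.

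Keywords: independence Metropolis-Hastings, Bayesian hierarchical model, coupling, harmonic descent chain

## 1 Introduction

Firms that fit hierarchical models to large customer panels use the output in two ways. A decision about one customer requires that customer's marginal posterior. A statement about the market, such as the degree of heterogeneity or the uncertainty in total response, requires draws that are jointly correct across customers.

Bumbaca, Misra, and Rossi (2017), henceforth BMR, give a fast algorithm for the first purpose. Its first stage produces a shuffled pool of draws from an estimate of the posterior predictive density. Its second stage sends this pool to every machine, where each unit runs an independence Metropolis-Hastings chain through it in the same order. Sharing the pool saves communication and does not affect the distribution of any single chain. BMR also suggest recovering the common parameters by conditioning on the $N$ draws of an iteration (their Section 3.4.6).

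We ask what these $N$ draws look like together. Units that accept the same proposal coincide, and they separate again when only one of them accepts a later one. One might expect coincidences to become rare when the acceptance rate is low. We show that no acceptance rate, proposal density, or run length achieves this. Two units with the same likelihood coincide at least one third of the time, and $N$ such units hold on average at most about $0.304\log^2N$ values. Our main theorem gives the exact worst case for each $N$.

For different likelihoods, in equilibrium under i.i.d. proposals, we bound the collapse in terms of the overlap of the unit-level posteriors alone. In the logit and normal models of Section 4, the count grows no faster than a power of $\log N$. We also show that the suggested draws of the population mean do not concentrate.

Section 2 reviews earlier work. Section 3 presents the general results, and Section 4 treats the two models. Section 5 concludes. All proofs are in the Appendix.

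## 2 Related Literature

The closest work is Jacob, Robert, and Smith (2011), who run parallel independence samplers for one target on a common block of proposals. Their "same order" scheme is the sampler studied here, with a common likelihood. They find by simulation that it reduces variance less than separate orderings do. The probabilities with which a chain holds each proposal, given all the proposals, were computed by Casella and Robert (1996). We know of no earlier bound on how concentrated these probabilities must be.

We use several ideas from the literature on a single chain. Atchadé and Perron (2005) condition on the unordered proposals. Shin, Pang, and Jun (2026) show that one chain run through a shuffled batch ends with the same law as the winner of a race between weights divided by uniforms. The function $\phi$ in our Theorem 3 is a version of this one-chain selection probability. Geometric holding times are used by Douc and Robert (2011), and backward constructions ordered by weight by Corcoran and Tweedie (2002).

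A second literature couples chains deliberately. Independence samplers for one target that share their uniforms as well as their proposals merge permanently (see Deligiannidis et al., 2024). Angel and Spinka (2019) couple many distributions through shared randomness. Phan et al. (2026) propose the expected number of distinct values as the objective for such couplings, and bound its minimum. We study the same quantity for a coupling that was not designed to make it small, and in which chains split after meeting.

The harmonic descent chain arose in the study of random trees (Aldous and Pittel, 2023; Aldous, Janson, and Li, 2024). Iksanov (2024) relates it to the regenerative compositions of Gnedin and Pitman (2005). Its extremal role for the Metropolis-Hastings algorithm appears to be new.

## 3 The Joint Distribution of the Draws

### 3.1 The Model and the Sampler

Unit $i$ has parameter $\beta_i\in\mathbb R^d$, drawn from $p(\beta_i|\theta)$, and likelihood $L_i(x)=\prod_tp(y_{it}|x)$. Stage one supplies a density $g$ and proposals $X_1,\dots,X_R$. Stage two targets $\pi_i\propto gL_i$. It sets $\beta_i^1=X_1$ and

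$$
\beta_i^r=\begin{cases}X_r&\text{if }U_{ir}L_i(\beta_i^{r-1})\le L_i(X_r),\\ \beta_i^{r-1}&\text{otherwise,}\end{cases}\tag{3.1}
$$

where the $U_{ir}$ are independent uniforms on $(0,1)$. Every independence sampler has this form, with $L_i$ the ratio of target to proposal.

Let $K_N$ be the number of different proposals held by the $N$ units at iteration $r$. When the proposals are distinct, it is the number of distinct values among $\beta_1^r,\dots,\beta_N^r$. We consider two settings.

- *Shuffled pool.* The proposals are exchangeable and $r$ is arbitrary. This covers BMR's algorithm exactly, whatever the quality of stage one.
- *Equilibrium.* The proposals are i.i.d. from $g$, with $0<\int gL_i<\infty$, and $r\to\infty$. The limiting joint law exists (Appendix: Theorem 1).

Unless stated otherwise, the data and $g$ are held fixed.

### 3.2 Units with a Common Likelihood

Let $H_n=\sum_{j=1}^n1/j$. The harmonic descent chain jumps from $n$ to $n-j$ with probability $1/(jH_n)$, for $1\le j\le n$. Its expected number of jumps to reach zero satisfies

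$$
h_0=0,\qquad h_n=1+\frac1{H_n}\sum_{j=1}^n\frac{h_{n-j}}j.\tag{3.2}
$$

Thus $h_2=5/3$ and $h_3=24/11$. Aldous and Pittel (2023), who label the states from one, prove that $h_n=(3/\pi^2)\log^2n+O(\log n)$.

For any common likelihood, any shuffled pool, and any iteration, we show (Appendix: Theorem 4) that

$$
\mathbb EK_N\le h_N,\qquad \mathbb P(K_N=1)\ge\frac1{NH_N}.\tag{3.3}
$$

Neither bound can be improved for any $N$, even for i.i.d. proposals. The case $N=2$ gives the constant $1/3$. Equivalently, the Casella-Robert probabilities at one iteration have expected sum of squares at least $1/3$. At $N=10^8$, the largest panel simulated by BMR, the leading term of $h_N$ is about 103. If the units fall into classes of sizes $N_1,N_2,\dots$ with identical histories, then $\mathbb EK_N\le\sum_ch_{N_c}$.

The proof removes the proposal with the largest likelihood and applies induction to those that follow it. The main step compares the share of units that keep this proposal with a uniform variable (Appendix: Theorem 3).

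### 3.3 Heterogeneous Units

Define

$$
\Gamma=\int\max_i\pi_i(x)\,dx,\qquad \omega_{ij}=\int\min\{\pi_i(x),\pi_j(x)\}\,dx.
$$

No joint distribution with marginals $\pi_i$ has fewer than $\Gamma$ distinct values on average, while independent draws have $N$. In equilibrium, for any $g$ (Appendix: Theorem 5),

$$
\Gamma\le\mathbb EK_N\le1+2\sqrt{N\Gamma}.\tag{3.4}
$$

Examples with $\Gamma$ ranging from $O(\log N)$ to $N$ attain the upper bound up to a constant. In particular, (3.3) does not extend to arbitrary likelihoods by multiplying $h_N$ by $\Gamma$.

Let $F$ be the fraction of the $N^2$ ordered pairs of units that hold the same draw, and let $\bar a$ be the average acceptance rate. In equilibrium,

$$
\max\Big\{\bar a^2,\ \frac1{8N^2}\sum_{i,j}\omega_{ij}^2\Big\}\le\mathbb EF\le\frac1{N^2}\sum_{i,j}\omega_{ij}.\tag{3.5}
$$

Coincidences are therefore rare if and only if most pairs of posteriors are nearly disjoint. At the 54% acceptance rate that BMR report for their donor data, the lower bound exceeds 29%.

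### 3.4 Common Parameters

Let $\bar\beta^r=N^{-1}\sum_i\beta_i^r$. For a direction $u\ne0$, let

$$
D_u=\frac1N\sum_i\mathbb E\big[u^T(\beta_i^r-\beta_i^{r-1})\big]^2
$$

be the average squared jump, a standard measure of mixing. In equilibrium, if $g$ and the $\pi_i$ have finite second moments (Appendix: Theorem 6),

$$
\operatorname{Var}(u^T\bar\beta^r)\ge\frac{D_u^2}{4\operatorname{Var}_g(u^TX)}.\tag{3.6}
$$

The bound increases as the individual chains mix better. For i.i.d. units and fixed $g$, it stays away from zero as $N\to\infty$.

Suppose $\beta_i\sim N(\mu,\Sigma)$ with a normal-inverse-Wishart prior. BMR's equation (3.31) draws $\mu^r$ with conditional mean $(N\bar\beta^r+\kappa\mu_0)/(N+\kappa)$, for prior constants $\kappa$ and $\mu_0$. Hence the variance of $u^T\mu^r$ also stays away from zero, whereas its posterior variance in a regular model is of order $1/N$.

Heterogeneity is understated as well. The expected cross-sectional variance of the $u^T\beta_i^r$ equals the variance under $N^{-1}\sum_i\pi_i$ minus the left side of (3.6).

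## 4 Application: Logit and Normal Models

Consider first a multinomial logit model with a fixed number of alternatives, bounded covariates, and at most $T$ observations per unit. For any fixed $g$, in equilibrium (Appendix: Theorem 7),

$$
\mathbb EK_N=O(\log N),\tag{4.1}
$$

uniformly in the data. Here every unit moves with probability bounded below, so only recent proposals are held.

The normal model has no such bound. Let $\beta_i\sim N(\mu,\Sigma)$ and $y_i|\beta_i\sim N(\beta_i,V)$ independently across units, with $\Sigma$ and $V$ positive definite. Suppose stage one is perfect, so that $g=N(\mu,\Sigma)$. In equilibrium, averaging also over the data (Appendix: Theorem 7),

$$
\mathbb EK_N\asymp(\log N)^{(d+1)/2}.\tag{4.2}
$$

Outlying units hold very old proposals, but they tend to hold the same ones, which lie near the edge of the cloud of more recent proposals. The exponent exceeds by one that for the number of vertices of the convex hull of a normal sample (Raynaud, 1970).

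## 5 Conclusions

Sharing a proposal stream leaves each unit's marginal distribution unchanged, so these results do not affect the unit-level inferences that are BMR's main objective. They do show that the draws of one iteration should not be treated as a joint posterior draw.

Giving each unit its own independent proposals removes the coincidences. In equilibrium it yields the product of the $\pi_i$, which still omits the posterior dependence induced by $\theta$. We have not determined the best constant in (3.4), or a limiting constant in (4.2).

## 7 Appendix: Theorems

At iteration $r$, call $X_{r-k}$ the proposal of *age* $k$, and put $Z_{ik}=L_i(X_{r-k})/U_{i,r-k}$. This proposal *survives* for unit $i$ if $L_i(X_{r-k})>Z_{ij}$ for all $j<k$. Since $Z_{ij}\ge L_i(X_{r-j})$, the likelihoods of the survivors increase strictly with age.

**Theorem 1.** *Oldest Survivor*

**Claim.**

1. Each unit holds its oldest survivor.
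2. For i.i.d. proposals the equilibrium law exists and has marginals $\pi_i$.
3. Let $a_i(x)$ be the probability that unit $i$ leaves $x$ in one step, and $b_i(x)$ the probability that it accepts $x$ from a state drawn from $\pi_i$. In equilibrium, given that the proposal of age $k$ equals $x$, unit $i$ holds it with probability $b_i(x)(1-a_i(x))^k$. Moreover,

$$
gb_i=\pi_ia_i,\qquad \pi_i\{b_i\le u\}\le u\quad(0\le u\le1).\tag{7.1}
$$

*Proof.* **1.** The proposal held is a survivor, because all younger ones were rejected. Once a survivor has been offered, the unit's likelihood is at least that of the survivor, so the unit never moves again. Hence no older survivor exists.

**2.** Extend the proposals and uniforms to all ages. The oldest survivor of age less than $r$ has the law of $\beta_i^r$, which converges to $\pi_i$ in total variation (Tierney, 1994). Its likelihood is nondecreasing in $r$ and tight, hence almost surely bounded. Since $\max_{j<k}Z_{ij}\to\infty$, there are finitely many survivors. The oldest survivors of the $N$ units give the limiting joint law.

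**3.** The unit must accept $x$ and then reject $k$ independent proposals. With $w=\pi_i/g$,

$$
b_i(x)=\int\min\{w(x),w(z)\}g(z)\,dz=w(x)a_i(x).
$$

Finally, $b_i(x)\ge\pi_i\{w\le w(x)\}$. A distribution function evaluated at its own random variable is stochastically at least uniform. □

**Theorem 2.** *Separated Levels*

Take finitely many levels $\ell=1,2,\dots$ and colors $c=1,\dots,q$. Let the cells $(\ell,c)$ be disjoint intervals of $g$-probability $p_\ell=\epsilon^\ell/q$. Give unit $i$ a window of levels $s_i\le\ell<s_i+M$, and a color $c_{i\ell}$ at each. Let $L_i=\epsilon^{-\ell}$ on the cell $(\ell,c_{i\ell})$ for each level of the window, and $L_i=0$ elsewhere. Thus $\pi_i$ gives each of these cells mass $1/M$.

**Claim.**

1. In equilibrium, units in the same cell hold the same proposal. As $\epsilon\to0$, the joint law of the cells held converges to the following. Given independent standard exponentials $E_{\ell c}$, unit $i$ marks each level $\ell$ of its window with probability $\exp\{-(\ell-s_i)E_{\ell,c_{i\ell}}\}$, independently over $(i,\ell)$. It holds its highest marked level.
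2. If $q=1$ and all $s_i=1$, then $\mathbb EK_N\to h_N$ and $\mathbb P(K_N=1)\to1/(NH_N)$ as first $\epsilon\to0$ and then $M\to\infty$.
3. The sequence $(h_n)_{n\ge0}$ is concave.

*Proof.* **1.** Only the youngest proposal in a cell can survive. Let $\tau_{\ell c}$ be its age. The variables $p_\ell\tau_{\ell c}$ converge jointly to the $E_{\ell c}$. With probability tending to one, these ages are ordered by level.

A cell at level $\ell'<\ell$ contains $(1+o_P(1))p_{\ell'}\tau_{\ell c}$ proposals of age below $\tau_{\ell c}$. If both cells belong to unit $i$, each such proposal prevents survival at level $\ell$ with probability $\epsilon^{\ell-\ell'}=p_\ell/p_{\ell'}$. Unit $i$ has $\ell-s_i$ lower cells. Given the proposals, its survival probability at level $\ell$ is therefore

$$
\exp\{-(\ell-s_i)p_\ell\tau_{\ell,c_{i\ell}}\}+o_P(1).
$$

Proposals of age at most $\max_c\tau_{\ell-1,c}$ prevent survival at level $\ell$ with conditional probability $o_P(1)$. Once they are ignored, different pairs $(i,\ell)$ use disjoint sets of uniforms. This gives the independence, and Theorem 1 identifies the level held.

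**2.** Place the units from the top level down. The marking probability at level $\ell\ge2$ has density $\eta p^{\eta-1}$, with $\eta=1/(\ell-1)$. If $n$ units remain, exactly $j\ge1$ of them stop at this level with probability

$$
\eta\binom nj\int_0^1p^{j+\eta-1}(1-p)^{n-j}dp=\frac{1+o(1)}{\ell j},\qquad\ell\to\infty.
$$

Since $\sum1/\ell=\infty$, all units stop above any fixed level with probability tending to one as $M\to\infty$. The successive nonzero counts therefore converge in law to the jumps of the harmonic descent chain.

**3.** Given the proposals, units with a common likelihood are i.i.d. If $W_k$ is the conditional probability of holding the proposal of age $k$, then $\mathbb EK_n=\mathbb E\sum_k\{1-(1-W_k)^n\}$. This is concave in $n$, and part 2 shows that $h_n$ is a limit of such sequences. □

The next two theorems use an auxiliary experiment, chosen so that it is preserved by the induction. Let $C$ be a finite nonempty set of proposals with likelihoods $w_k>0$, and let $\nu$ be a probability law on $[\max_Cw_k,\infty)$. In the experiment $(C,\nu,n)$, the initial likelihoods of $n$ units are i.i.d. from $\nu$. The set $C$ is offered to all of them in one uniformly random order, and we *condition on every unit accepting at least once*.

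A unit offered $A\subseteq C$ accepts at least once with probability

$$
m(A)=\int\{1-P_A(1/z)\}\,\nu(dz),\qquad P_A(u)=\prod_{k\in A}(1-uw_k).
$$

This does not depend on the order. After conditioning, the order is therefore still uniform, and the units are i.i.d. given the order.

**Theorem 3.** *Share of the Best Proposal*

**Claim.** Fix an element $*$ of $C$ with the largest likelihood. In the experiment $(C,\nu,n)$, let $W$ be the probability, given the order, that a unit ends at $*$. Then

$$
\mathbb E[W1\{W\le t\}]\le t\,\mathbb EW,\qquad0\le t\le1.\tag{7.2}
$$

Consequently, $\mathbb E[Wf(W)]\le\mathbb EW\int_0^1f(p)\,dp$ for every nonincreasing $f$ on $[0,1]$.

*Proof.* **1.** *A formula for $W$.* Scale the likelihoods so that $w_*=1$. Put $C_0=C\setminus\{*\}$, and for $A\subseteq C_0$ write $m^*(A)=m(A\cup\{*\})$. A unit that has already moved accepts $*$ surely. If $A$ is the set offered before $*$, a unit therefore accepts $*$ with unconditioned probability $m^*(A)$. It follows that $W=W(A)$, where

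$$
W(A)=\frac{m^*(A)}{m^*(C_0)}\prod_{k\in C_0\setminus A}(1-w_k).\tag{7.3}
$$

**2.** *Two identities.* For $A\subseteq C_0$ define

$$
\phi(A)=\int\!\!\int_0^{1/z}P_A(u)\,du\,\nu(dz),\qquad
\Delta(A)=m^*(A)-m(A)=\int\frac{P_A(1/z)}z\,\nu(dz).
$$

We have $\sum_{k\in A}w_kP_{A\setminus k}=-P_A'$ and $\sum_{k\in A}P_{A\setminus k}=|A|P_A-uP_A'$. Integration gives

$$
\sum_{k\in A}w_k\phi(A\setminus k)=m(A),\qquad
\sum_{k\in A}\phi(A\setminus k)=(|A|+1)\phi(A)-\Delta(A).\tag{7.4}
$$

Subtracting the first identity from the second,

$$
(|A|+1)\phi(A)=m^*(A)+\sum_{k\in A}(1-w_k)\phi(A\setminus k).
$$

Consider the unconditioned probability of ending at $*$ when $A\cup\{*\}$ is offered in random order. Conditioning on the last element offered shows that it satisfies the same recursion. It therefore equals $\phi(A)$. Put $e(A)=\phi(A)/m^*(A)$, so that $\mathbb EW=e(C_0)$.

**3.** *An inequality for $e$.* For $k\in A$ we have $0\le1-1/z\le1-w_k/z$. Hence $m^*(A\setminus k)\ge m(A)$, and

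$$
m^*(A)-m^*(A\setminus k)=\int\frac{w_k}z\Big(1-\frac1z\Big)P_{A\setminus k}(1/z)\,\nu(dz)\le w_k\Delta(A).
$$

For nonempty $A$, these bounds and (7.4) give

$$
m^*(A)\sum_{k\in A}e(A\setminus k)\le\sum_{k\in A}\phi(A\setminus k)\Big\{1+\frac{w_k\Delta(A)}{m(A)}\Big\}=(|A|+1)\phi(A).
$$

Thus, for every $A\subseteq C_0$,

$$
\frac1{|A|+1}\sum_{k\in A}e(A\setminus k)\le e(A).\tag{7.5}
$$

**4.** *Optional stopping.* Reveal the order backward from its last element. Let $A_j$ be the unrevealed part of $C_0$ after $j$ steps. Call time $j$ alive if $*$ has not been revealed. By (7.5), $e(A_j)1\{j\text{ alive}\}$ is a nonnegative supermartingale.

By (7.3), $W(A_j)$ is nonincreasing over the alive times and equals $W$ at the last of them. Let $\tau$ be the first alive time with $W(A_\tau)\le t$, or $\infty$ if there is none. Then $\{W\le t\}=\{\tau<\infty\}$.

On this event the unrevealed elements are in uniform order. By step 2, the conditional mean of $W$ at time $\tau$ is

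$$
\frac{\phi(A_\tau)}{m^*(C_0)}\prod_{k\in C_0\setminus A_\tau}(1-w_k)=W(A_\tau)e(A_\tau).
$$

Therefore

$$
\mathbb E[W1\{W\le t\}]\le t\,\mathbb E[e(A_\tau)1\{\tau<\infty\}]\le t\,e(C_0),
$$

which is (7.2). It says that the size-biased law of $W$ is stochastically at least uniform, and the last assertion follows. □

**Theorem 4.** *Harmonic Bound*

**Claim.** For a common likelihood and exchangeable proposals, (3.3) holds at every iteration. For each $N$, both bounds are approached by examples with i.i.d. proposals.

*Proof.* **1.** *Reduction.* Condition on the unordered first $r$ proposals. If all their likelihoods vanish, then $K_N=1$. Otherwise every unit takes a best proposal $*$, whatever happened earlier, and proposals of zero likelihood may be deleted. The final states are then those of the experiment $(C,\delta_{w_*},N)$, in which the conditioning event is certain.

It suffices to prove the bounds for every experiment $(C,\nu,n)$ with $n\ge1$. We use induction on $|C|$. When $|C|=1$, we have $K_n=1$.

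**2.** *Removing the best proposal.* Condition on the ordered list preceding $*$, and let $B$ be the set following $*$. Before conditioning on movement, the units' likelihoods just after $*$ is offered are i.i.d. from some law $\nu'$ on $[w_*,\infty)$. They are independent of the order of $B$.

The event that every unit moves and exactly the units in a set $I$ end at $*$ is the intersection of two events:

- the units in $I$ end at $*$;
- each unit outside $I$ accepts some element of $B$.

Given the order, the first event is independent of the units outside $I$, and its probability does not depend on the order of $B$. Conditional on the intersection, the units outside $I$, if any, therefore form the experiment $(B,\nu',n-|I|)$.

Let $J$ be the number of units ending at $*$, and put $q_n=1/(nH_n)$. The induction hypothesis gives

$$
\mathbb EK_n\le\mathbb E[1\{J\ge1\}+h_{n-J}],\qquad
\mathbb P(K_n=1)\ge\mathbb P(J=n)+q_n\mathbb P(J=0).\tag{7.6}
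$$

**3.** *Comparison.* Given the order, $J$ is $\operatorname{Bin}(n,W)$. Let $c_1\ge\dots\ge c_n$ sum to zero, and set $f(p)=\mathbb Ec_{1+\operatorname{Bin}(n-1,p)}$. This function is nonincreasing, and its integral over $[0,1]$ is $n^{-1}\sum_jc_j=0$. By Theorem 3,

$$
\mathbb E[Jc_J1\{J\ge1\}]=n\,\mathbb E[Wf(W)]\le0.\tag{7.7}
$$

First take

$$
c_j=\frac1j-\frac{h_n-h_{n-j}}j.
$$

This sequence is nonincreasing because $h$ is concave, and it sums to zero by (3.2). Then (7.6) and (7.7) give $\mathbb EK_n\le h_n$.

Next take $c_j=(q_n-1\{j=n\})/j$, which is also nonincreasing and sums to zero. This gives $\mathbb P(J=n)\ge q_n\mathbb P(J\ge1)$, and hence $\mathbb P(K_n=1)\ge q_n$.

Sharpness follows from Theorem 2, since equilibrium is the limit as $r\to\infty$. □

**Theorem 5.** *Heterogeneous Units*

**Claim.**

1. In equilibrium, (3.4) and (3.5) hold.
2. For all integers $M\ge1$ and $q\ge H_M$, there is an equilibrium example with $N=qM^2$, $\Gamma\le2q$, and $\mathbb EK_N\ge qM/4\ge\sqrt{N\Gamma}/6$.

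*Proof.* **1.1.** *The count.* Partition the space into sets $B_i$ on which $\pi_i$ is maximal. Then $K_N\ge\sum_i1\{\beta_i^r\in B_i\}$, whose mean is $\Gamma$.

Fix $t>0$. Call a proposal at $x$ recent if its age is less than $\lceil t\max_i\pi_i(x)/g(x)\rceil$. The expected number of recent proposals is at most $1+t\Gamma$. By Theorem 1, unit $i$ holds a proposal that is not recent with probability at most

$$
\int\pi_ie^{-ta_i\pi_i/g}=\int\pi_ie^{-tb_i}\le\int_0^1e^{-tu}du\le\frac1t.
$$

Thus $\mathbb EK_N\le1+t\Gamma+N/t$. Take $t=\sqrt{N/\Gamma}$.

**1.2.** *Pairs.* Any coupling of $\pi_i$ and $\pi_j$ agrees with probability at most $\omega_{ij}$, which gives the upper bound.

Let $F_k$ be the fraction of units holding the proposal of age $k$, so that $F=\sum_kF_k^2$. The term $k=0$ gives $\mathbb EF\ge\bar a^2$. Applying Jensen's inequality to each term, conditionally on that proposal, gives

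$$
\mathbb EF\ge\int g\sum_k\Big\{\frac1N\sum_ib_i(1-a_i)^k\Big\}^2\ge\frac1{N^2}\sum_{i,j}\int\frac{g\,b_ib_j}{a_i+a_j}.
$$

By (7.1), the last integrand is at least $\frac12\min(\pi_i,\pi_j)\min(b_i,b_j)$. Under the measure with density $\min(\pi_i,\pi_j)$, the set $\{\min(b_i,b_j)>u\}$ has mass at least $\omega_{ij}-2u$. The integral is therefore at least

$$
\frac12\int_0^{\omega_{ij}/2}(\omega_{ij}-2u)\,du=\frac{\omega_{ij}^2}8.
$$

**2.** Use the construction of Theorem 2. For each $s\le M$ and $c\le q$, create a group of $M$ units whose lowest cell is $(s,c)$. Choose all their other colors independently and uniformly. There are $q(2M-1)$ cells, so $\Gamma\le2q$.

Work in the limit $\epsilon\to0$ and average over the colors. A unit leaves level $s+j$ unmarked with probability $j/(j+1)$, and so holds its lowest cell with probability $1/M$. Two units of a group both leave level $s+j$ unmarked with probability $\{j/(j+1)\}^2$ if their colors there differ. If the colors agree, this probability is at most $j/(j+1)$. Both units therefore hold their lowest cell with probability at most

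$$
\prod_{j=1}^{M-1}\Big(\frac j{j+1}\Big)^2\Big(1+\frac1{qj}\Big)\le\frac{\exp(H_M/q)}{M^2}\le\frac e{M^2}.
$$

Let $Y$ count the units of a group in their lowest cell. Then $\mathbb EY=1$ and $\mathbb EY^2\le1+e$, so $\mathbb P(Y>0)\ge1/(1+e)>1/4$. The $qM$ groups have different lowest cells. Some choice of colors and a sufficiently small $\epsilon$ therefore give $\mathbb EK_N\ge qM/4$. □

**Theorem 6.** *Cross-Sectional Mean*

**Claim.** In equilibrium, if $g$ and the $\pi_i$ have finite second moments, then (3.6) holds. If also the units' data are i.i.d. and $g$ is fixed, then $\liminf_{N\to\infty}D_u>0$ almost surely.

*Proof.* Put $f(x)=u^T(x-\mathbb E_gX)$. The variable $f(X_r)$ is centered and independent of $\beta_i^{r-1}$, and a unit that moves lands at $X_r$. Hence

$$
\begin{aligned}
\operatorname{Cov}\{f(X_r),f(\beta_i^r)\}
&=\mathbb E\big[f(X_r)\{f(\beta_i^r)-f(\beta_i^{r-1})\}\big]\\
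&=\mathbb E\big[f(\beta_i^r)\{f(\beta_i^r)-f(\beta_i^{r-1})\}\big]\\
&=\tfrac12\mathbb E\{f(\beta_i^r)-f(\beta_i^{r-1})\}^2,
\end{aligned}
$$

where the last step uses stationarity. Averaging over $i$ and applying the Cauchy-Schwarz inequality gives (3.6).

For i.i.d. data, $D_u$ is an average of i.i.d. terms. They are strictly positive because $g$ is a density and each unit moves with positive probability. The strong law of large numbers completes the proof. □

**Theorem 7.** *Logit and Normal Models*

**Claim.** Under the assumptions of Section 4, (4.1) and (4.2) hold, with constants that do not depend on $N$.

*Proof.* Splitting the sum at $k=\lceil a^{-1}\log N\rceil$ shows that

$$
\sum_{k\ge0}\min\{1,N(1-a)^k\}\le\frac{2+\log N}a,\qquad0<a\le1.\tag{7.8}
$$

**1.** *Logit.* Uniformly in the data, $e^{-C(1+|x|)}\le L_i(x)\le1$ for some $C$. Therefore $a_i(x)\ge\int gL_i\ge a_0>0$. The proposal of age $k$ is held by some unit with probability at most $N(1-a_0)^k$, and (7.8) applies.

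**2.** *Normal model, upper bound.* By an affine change of variables, take $\mu=0$ and $\Sigma=I$. Write

$$
L_y(x)=\exp\{-\tfrac12(x-y)^TV^{-1}(x-y)\},\qquad v=V^{-1}(y-x),\qquad\rho=\max\{1,|x|\},
$$

and let $a_y(x)$ be the corresponding probability of leaving $x$. Then

$$
\log\frac{L_y(x+z)}{L_y(x)}=v^Tz-\tfrac12z^TV^{-1}z.\tag{7.9}
$$

Let $p_k(x)$ be the probability that some unit holds the proposal of age $k$, given that it equals $x$. We have

$$
\mathbb EK_N=\int g(x)\sum_kp_k(x)\,dx.\tag{7.10}
$$

After averaging over the data, each draw is standard normal. For a large constant $C$, the region $|x|>C\sqrt{\log N}$ thus contributes at most one.

Choose $c>0$ so small that $\gamma=(1+c\|V\|)^2/(1+\lambda_{\min}(V))<1$. For each remaining $x$, we treat two kinds of units separately.

*Units with $|v|<c\rho$.* These have $|y|\le(1+c\|V\|)\rho$, so

$$
a_y(x)\ge\int gL_y=c_0\exp\{-\tfrac12y^T(I+V)^{-1}y\}\ge c_0e^{-\gamma\rho^2/2}
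$$

for a constant $c_0\in(0,1)$. Since $\int g(x)e^{\gamma\rho^2/2}dx<\infty$, (7.8) bounds their contribution to (7.10) by $O(\log N)$.

*Units with $|v|\ge c\rho$.* Use orthonormal coordinates with first axis along $x$. For $\sigma\in\{-1,1\}^d$, define

$$
Q_\sigma=\{z:\ \sigma_1z_1\in[\delta/\rho,2\delta/\rho],\ \ \sigma_jz_j\in[\delta,2\delta]\text{ for }j\ge2\}.
$$

If $\sigma$ gives the signs of $v$, then $v^Tz\ge c\delta$ and $|z|^2\le4d\delta^2$ on $Q_\sigma$. For a small constant $\delta$, (7.9) shows that $L_y\ge L_y(x)$ on $x+Q_\sigma$. Such a unit can therefore hold $x$ only if one of the $2^d$ boxes $x+Q_\sigma$ contains no younger proposal.

The boxes do not depend on $y$. Each has volume $\delta^d/\rho$ and satisfies $|x^Tz|\le2\delta$, so its $g$-probability is at least $c_1g(x)/\rho$. The contribution to (7.10) is at most

$$
\int_{|x|\le C\sqrt{\log N}}g(x)\sum_k2^d\Big(1-\frac{c_1g(x)}\rho\Big)^kdx
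=\frac{2^d}{c_1}\int_{|x|\le C\sqrt{\log N}}\rho\,dx.
$$

This is $O((\log N)^{(d+1)/2})$, which proves the upper bound since $d\ge1$.

**3.** *Normal model, lower bound.* Let $1\le|x|\le c_2\sqrt{\log N}$, with $c_2$ to be chosen, and put $Y_x=\{y:|v-2x|\le1\}$. For $y\in Y_x$, (7.9) gives

$$
\frac{a_y(x)}{g(x)}\le\int e^{-x^Tz-|z|^2/2}\min\{1,e^{v^Tz}\}\,dz
\le\int e^{|z|-|z|^2/2-|x^Tz|}dz\le\frac{C_1}\rho.
$$

Fix an age $k\le\rho/(4C_1g(x))$, and condition on the proposal of that age being $x$. Draw $y$ from the data distribution conditioned on $Y_x$. Starting at $x$, this unit rejects all $k$ younger proposals with probability at least $3/4$. By Markov's inequality, there is an event for the younger proposals, of probability at least $1/2$, on which this probability given the proposals is at least $1/2$.

Since $L_y\le1$, a unit accepts $x$ from any state with probability at least $L_y(x)$. The set $Y_x$ has fixed volume, and $|y|=O(\rho)$ on it. Hence

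$$
\mathbb P(y\in Y_x)\inf_{y\in Y_x}L_y(x)\ge c_3e^{-C_2\rho^2}\ge\frac2N
$$

for $c_2$ small enough and $N$ large.

Given all the proposals, the units are i.i.d. On the event above, each holds $x$ with probability at least $1/N$. Therefore $p_k(x)\ge(1-e^{-1})/2$ for at least $\rho/(4C_1g(x))$ ages $k$. By (7.10),

$$
\mathbb EK_N\ge\frac{1-e^{-1}}{8C_1}\int_{1\le|x|\le c_2\sqrt{\log N}}|x|\,dx\ge c_4(\log N)^{(d+1)/2}
$$

for a constant $c_4>0$ and all large $N$. □
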